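# On the Price of Stealth in Private Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a differentially private posterior can pass for a non-private one before an observer who knows the population but not the records. Such stealth makes privacy free, since every downstream inference has nearly the distribution it would have on the raw data. We determine the sample size at which stealth becomes possible, up to logarithmic factors. The models are binary Bayesian networks on $d$ ordered variables with constant in-degree $k$, conditional probabilities bounded away from 0 and 1, and bounded total influence for all but a constant number of variables. For $(\epsilon,\delta)$-privacy with $\epsilon\le1$, inverse-polynomial $\delta\le n^{-1/2}$ and $n\ge d$ records, the threshold is $d^{3/2}/\epsilon^2$ when the graph is known and $d^{k+3/2}/\epsilon^2$ when it is not. In both cases $\tilde O(d/\epsilon)$ records suffice to learn the network privately to constant accuracy. Our polynomial-time mechanism replaces a few records by simulated ones and releases the exact posterior. Its privacy follows from a general theorem: $m$ marginal statistics of constant order can be published without noise once $\tilde O(m/\epsilon^2)$ of the records come from a smooth distribution.

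## 1 Introduction

A statistician $\mathscr B$ fits a Bayesian network to confidential records and sends the posterior to a third party $\mathscr A$. She must protect the individuals in her data. She would also like $\mathscr A$ to use the posterior as he would any other, with the same software and the same error bars. For example, $\mathscr A$ may be a regulator whose fixed procedure decides which drugs interact with which conditions.

Zhang, Rubinstein and Dimitrakakis (2016) called this second requirement *stealth*. They achieved a first form of it: their noisy posterior updates agree with some non-negative contingency table. This passes a check of internal consistency, but it need not pass a statistical check, since the counts may be biased or overdispersed.

We study stealth against every check. The release must be close in distribution to the non-private release, for every population in the model. Then no analysis needs a correction for privacy, and none loses appreciable power. That paper's main thesis was that graph structure should affect the cost of privacy. For stealth we find a strong effect of this kind. *The cost depends on all the parent sets that the statistician entertains, including those absent from the true graph.*

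**Main Contributions.** Suppose that each of $d$ variables has about $K$ candidate parent sets, and that the networks satisfy Assumptions 1 and 2 below.

- We give a polynomial-time private mechanism that is stealthy from $\tilde O(Kd^{3/2}/\epsilon^2)$ records (Theorem 2). It always releases the exact sufficient statistics of some dataset of $n$ records.
- We prove that every mechanism needs $\Omega(Kd^{3/2}/\epsilon^2)$ records, provided that $n\ge d$, $\delta\le n^{-1/2}$ and the candidates are not concentrated on a few variables (Theorem 3). Below the threshold, privacy costs at least a constant times $\min\{n,Kd/\epsilon^2\}$ records.
- We prove that random records make *exact* low-order tables private, in the worst case over the remaining records (Theorem 1). The number of random records is nearly linear in the number of statistics.

**Related Work.** Barak et al. (2007) introduced consistent private release of marginal tables. One line of work on private Bayesian inference releases posterior samples (Dimitrakakis et al. 2014; Wang, Fienberg and Smola 2015; Zhou and Liu 2026). Another perturbs sufficient statistics (Zhang, Rubinstein and Dimitrakakis 2016; Foulds et al. 2016). Private learning of graphical models is studied by Zhang et al. (2020), and private Bayes risk by Chen et al. (2026). These works do not ask that the release have the non-private distribution.

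The closest guarantees are asymptotic. In a fixed regular parametric model, Smith (2011) matches the limiting law of an efficient estimator. Awan and Cai (2025) generate private synthetic data that are asymptotically indistinguishable from real data. Private sampling (Raskhodnikova et al. 2021; Cheu and Nayak 2024) gives finite-sample results, with an output smaller than the input. We know of no earlier determination of the threshold for stealth in Bayesian networks.

We borrow several ideas. Mixing real records with draws from an estimate, and resampling given a sufficient statistic, come from sample amplification (Axelrod et al. 2020; 2024). Hiding one record among random ones underlies noiseless privacy (Bhaskar et al. 2011) and the privacy blanket (Balle et al. 2019). Our blanket covers overlapping tables on a domain of size $2^d$. Its proof uses the decomposition behind Mineka's (1973) coupling and the binomial mechanism (Dwork, Kenthapadi et al. 2006). Lemma 1 uses an induction in the style of Dobrushin (1996). The last step of our lower bound is a tracing argument (Bun, Ullman and Vadhan 2014; Dwork et al. 2015).

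| Candidate parents | Private learning (sufficient) | Stealth (necessary and sufficient) |
|---|---|---|
| Known graph | $d/\epsilon$ | $d^{3/2}/\epsilon^2$ |
| Any $k$ of the $b$ preceding variables | $d/\epsilon$ | $b^kd^{3/2}/\epsilon^2$ |
| Any $k$ earlier variables | $d/\epsilon$ | $d^{k+3/2}/\epsilon^2$ |

*Table 1: Numbers of records for constant accuracy, up to logarithmic factors, under the conditions of Corollary 2.*

## 2 Problem Setting

A dataset $D$ consists of $n$ records in $\{\pm1\}^d$. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $x\oplus B$ for $x$ with the coordinates in $B$ flipped. Total variation distance is denoted $\mathrm{TV}$. Applied to random variables, it refers to their laws.

### 2.1 Probabilistic Graphical Models

The order of the variables is known, as in Cooper and Herskovits (1992). Variable $i$ has a list $\mathcal C_i$ of candidate parent sets. Each is a subset of $\{1,\dots,i-1\}$ of size at most $k$, and each list is closed under taking subsets. Let $K=\max_i|\mathcal C_i|$.

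A network $P$ is specified by functions
$$\theta_i(x)=P(X_i=1\mid x_1,\dots,x_{i-1}),$$
where $\theta_i$ depends only on the coordinates in some $\pi_i\in\mathcal C_i$. The *influence* of $j$ on $\theta_i$ is $\mathrm{Inf}_j(\theta_i)=\max_x|\theta_i(x)-\theta_i(x\oplus\{j\})|$.

**Assumption 1 (Balance).** Every $\theta_i$ takes values in $[\kappa,1-\kappa]$.

**Assumption 2 (Bounded Influence).** All but at most $h$ variables $j$ satisfy $\sum_i\mathrm{Inf}_j(\theta_i)\le\Delta$.

Assumption 2 holds if at most $h$ variables have more than $\Delta$ children. It permits strong and long-range dependence. Let $\mathcal P$ be the class of networks satisfying both assumptions. We treat $k\ge1$, $\kappa\in(0,1/2)$, $h\ge0$ and $\Delta\ge1$ as constants. The letter $C$ denotes quantities depending only on them, which may change from line to line.

Let $\mathcal N$ consist of the sets $S$ and $S\cup\{i\}$, for all $i$ and $S\in\mathcal C_i$. It is closed under subsets, and $m=|\mathcal N|\le2dK$. Put
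$$T(x)=(\chi_S(x))_{S\in\mathcal N},\qquad T(D)=\sum_{x\in D}T(x).$$
This vector is equivalent to the marginal tables of all candidate families. The likelihood depends on $D$ only through $T(D)$, and hence so does the posterior under any prior on graphs and parameters.

### 2.2 Differential Privacy

Two random variables are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability that the other gives it, plus $\delta$.

**Definition 1** (Dwork, McSherry et al. 2006; Dwork, Kenthapadi et al. 2006). A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private* if $\mathcal M(D)$ and $\mathcal M(\tilde D)$ are $(\epsilon,\delta)$-close whenever $D$ and $\tilde D$ differ in one record.

Privacy is required for all datasets, whether or not they fit the model. Throughout, $0<\epsilon\le1$ and $\delta\le1/2$, with $\delta>0$ in the upper bounds.

### 2.3 Stealth

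**Definition 2.** A mechanism with output in $\mathbb R^{\mathcal N}$ is *$\gamma$-stealthy* if, for every $P\in\mathcal P$ and $D\sim P^n$,
$$\mathrm{TV}\big(\mathcal M(D),\,T(D)\big)\le\gamma .$$

The observer may know $P$ and $\mathcal M$ and have unlimited computing power, but he does not hold the records. In the language of Le Cam (1964), a private $\gamma$-stealthy mechanism exists exactly when some private release has deficiency at most $\gamma$ relative to the raw data.

## 3 Privacy by Simulated Records

Additive noise must be shaped with great care if the result is to look like genuine counts. We avoid this difficulty by letting the sampling variation of simulated records serve as the noise.

### 3.1 Exact Tables of Random Records

**Definition 3.** A distribution $P$ on $\{\pm1\}^d$ is *$\tau$-smooth* if there are a set $H\subseteq\{1,\dots,d\}$ and a distribution $Q$ with two properties.

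1. A draw from $P$ is obtained by drawing $Y\sim Q$ and replacing each coordinate outside $H$, independently with probability $\tau$, by a uniform sign.
2. Every value of $X_H$ has probability at least $\tau$.

The distribution $Q$ is arbitrary. Since resamplings compose, a $\tau$-smooth distribution is $\tau'$-smooth for all $\tau'<\tau$.

**Theorem 1.** *Let $\mathcal N$ be any family of $m$ sets of size at most $r$, with $T$ defined as above. Let $R$ consist of $N$ independent records from a $\tau$-smooth distribution, where*
$$N\ge C_{r,\tau}\,\frac{m\log(m+1)\log(1/\delta)}{\epsilon^2}.$$
*Then $D\mapsto T(D)+T(R)$ is $(\epsilon,\delta)$-private.*

The proof is in the Appendix and needs no local limit theorem. The tables have entropy $O(m\log N)$, so they say little about a typical random record. A symmetry and a polynomial identity extend this to every record. Independent repetitions then make $\delta$ exponentially small.

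Our networks contain enough local randomness for the theorem to apply.

**Lemma 1.** *Every network satisfying Assumptions 1 and 2 is $\tau$-smooth, for some $\tau>0$ depending only on $k,\kappa,h,\Delta$.*

### 3.2 A Stealthy Mechanism

The simulated records are drawn from a private pilot estimate.

**Lemma 2.** *Let $n\ge d$ and $0<\gamma\le1/2$. There is a polynomial-time $(\epsilon/2,\delta/2)$-private algorithm on $\lfloor n/2\rfloor\ge1$ records whose output $\hat P$ always satisfies Assumptions 1 and 2, with $2\Delta$ in place of $\Delta$. If the records are drawn from $P\in\mathcal P$, then with probability at least $1-\gamma/2$,*
$$1+\chi^2(\hat P\|P)\le e^{Cd\xi^2},\qquad \xi=\sqrt{\frac{\log(n/\gamma)}n}+\frac{\sqrt{d\log(1/\delta)}\,\log(n/\gamma)}{n\epsilon}.$$

In particular, $\tilde O(d/\alpha^2+d/(\alpha\epsilon))$ records suffice to learn $P$ privately within total variation $\alpha$, whatever the lists are.

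> **Algorithm 1: Posterior Release with Simulated Records**
>
> 1. **Input** data $D$; lists $\mathcal C_i$; parameters $\epsilon,\delta,\gamma$.
> 2. Compute $\hat P$ from the first $\lfloor n/2\rfloor$ records by Lemma 2.
> 3. Set $N=\lceil Cm\log(m+1)\log(1/\delta)/\epsilon^2\rceil$ and $\eta=4N/n$.
> 4. Replace each of the other records, independently with probability $\eta$, by a fresh draw from $\hat P$. Call the resulting $n$ records $D'$.
> 5. **Output** $T(D')$, or any posterior computed from it.

**Theorem 2.** *Let $0<\gamma\le1/2$, and suppose that*
$$n\ge C\,\frac{Kd^{3/2}}{\gamma\epsilon^2}\,\log^{3/2}(n/\gamma)\log(1/\delta).$$
*Then Algorithm 1 runs in polynomial time, is $(\epsilon,\delta)$-private, and is $\gamma$-stealthy for $\mathcal P$.*

*Proof.* The hypothesis ensures $\eta\le1$. The running time follows from Lemma 2.

**Privacy.** The replaced positions do not depend on the data. Their expected number is at least $2N$, so there are fewer than $N$ with probability at most $e^{-N/4}\le\delta/4$.

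Fix $\hat P$ and a set of at least $N$ positions. By Lemma 1 and Theorem 1, the release is then $(\epsilon/2,\delta/4)$-private in the retained records. Thus steps 4 and 5 are $(\epsilon/2,\delta/2)$-private for every value of $\hat P$. Compose this with step 2.

**Stealth.** Condition on the first half of the data and on $\hat P$. The second half of $D'$ is then i.i.d. from $P_\eta=(1-\eta)P+\eta\hat P$, and
$$\mathrm{KL}(P_\eta\|P)\le\chi^2(P_\eta\|P)=\eta^2\chi^2(\hat P\|P).$$
By the hypothesis on $n$, Lemma 2 gives $\chi^2(\hat P\|P)\le Cd\log(n/\gamma)/n$ with probability at least $1-\gamma/2$. The first half of $D'$ is unchanged, so Pinsker's inequality gives
$$\mathrm{TV}(D',D)\le\gamma/2+C\eta\sqrt{d\log(n/\gamma)}\le\gamma .$$
Applying $T$ cannot increase this distance. ∎

The records of $D'$ are not private and are not released. Private records can be obtained from the tables.

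**Corollary 1.** *Under the hypothesis of Theorem 2, draw $D''$ uniformly from the datasets of $n$ records with $T(D'')=T(D')$. Then $D''$ is $(\epsilon,\delta)$-private, and its law is within total variation $\gamma$ of $P^n$ for every $P\in\mathcal P$.*

*Proof.* This step is post-processing. Under $P^n$, the data are uniform given $T$. ∎

Every confidence statement, test and Bayes rule designed for $n$ genuine records therefore keeps its coverage, power and bounded risk to within $\gamma$. We do not claim that $D''$ can be sampled efficiently. The posterior does not require it.

## 4 Limits of Stealth

Algorithm 1 pays for every candidate parent set. One might hope to select the true graph privately and pay only for that. We show that this is impossible. The obstacle is a network whose edges are too weak to locate individually, but which an informed observer can check collectively.

**Definition 4.** The lists are *$K_0$-rich* if there is a set $I$ of at least $d/2$ variables, with sublists $\mathcal C_i'\subseteq\mathcal C_i$ of size $K_0$ for $i\in I$, satisfying the following condition. When each $i\in I$ picks its parents uniformly from $\mathcal C_i'$, every variable has at most $\sqrt d$ children in expectation.

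The lower bound also covers mechanisms that only try to imitate a smaller sample.

**Theorem 3.** *There are constants $c>0$ and $d_0=d_0(\kappa)$ for which the following holds. Let the lists be $K_0$-rich, let $n\ge d\ge d_0$ and $n'\le n$, and let $\delta\le n^{-1/2}$. Suppose that an $(\epsilon,\delta)$-private mechanism satisfies*
$$\mathrm{TV}\big(\mathcal M(D),\,T(D^\circ)\big)\le\tfrac12,\qquad D\sim P^n,\quad D^\circ\sim P^{n'},$$
*for every $P\in\mathcal P$. Then*
$$n-n'+\frac n{\sqrt d}\ \ge\ c\,\min\Big\{n,\ \frac{K_0d}{\epsilon^2}\Big\}.$$
*In particular, $\tfrac12$-stealth requires $n\ge cK_0d^{3/2}/\epsilon^2$.*

The proof is in the Appendix. The log posterior probability of the true network fluctuates by only $O(\sqrt d)$, so a stealthy release must preserve it to that precision. This forces a constant fraction of *all* the candidate statistics to be accurate to $O(d^{-1/4})$ standard errors. Such accuracy exposes individual records unless $n$ is large.

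## 5 Worked Examples

**Corollary 2.** *Fix $\gamma\in(0,1/2]$ and let $\delta=n^{-a}$ for a fixed $a\ge1/2$. Under Assumptions 1 and 2, for large $d$ and $n\ge d$, the entries in the last column of Table 1 are necessary and sufficient for private $\gamma$-stealth, up to constant and logarithmic factors. The middle row assumes $k\le b\le d/2$.*

*Proof.* A known graph has $K\le2^k$, and its lists are 1-rich by taking $\mathcal C_i'=\{\emptyset\}$.

For windows of length $b$ we have $K\le(b+1)^k$. For $i>b$, let $\mathcal C_i'$ consist of all $k$-subsets of the window. Each variable then has at most $k$ children in expectation, so the lists are $\binom bk$-rich.

Unrestricted lists have $K\le(d+1)^k$ and contain the windows with $b=\lfloor d/2\rfloor$. In each case apply Theorems 2 and 3. ∎

**Bayesian Naïve Bayes.** The class label is the only variable with children, so $h=1$ suffices. With balanced parameters, the posterior can be released stealthily from $\tilde O(d^{3/2}/\epsilon^2)$ records, and this is optimal.

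**Bayesian Structure Learning.** For forests of bounded degree that respect the given order, $k=1$. Such a forest can be learned privately from $\tilde O(d/\epsilon)$ records. Stealth for the class $\mathcal P$ containing these forests requires order $d^{5/2}/\epsilon^2$ records. Even imitating all but a small constant fraction of the sample requires order $d^2/\epsilon^2$.

## 6 Conclusions

For the networks considered here, we have found the sample size at which differential privacy can become statistically invisible. Up to logarithmic factors, it is the number of candidate statistics, times the square root of the number of actual parameters, divided by $\epsilon^2$. Uncertainty about the graph costs a logarithmic factor in private learning and a polynomial factor in stealth.

We have not determined the logarithmic factors. Our mechanism does not cover pure privacy, an unknown variable order, or an unbounded number of highly influential variables.

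## A Proofs for Privacy by Simulated Records

### A.1 Proof of Theorem 1

Let $L=\lceil r/\tau\rceil$, and use the representation in Definition 3 with resampling probability $r/L\le\tau$. Values of $X_H$ still have probability at least $\tau$.

Let $X_0,X_1,\dots,X_{N_0}$ be independent draws from the smooth distribution. Put
$$W=\sum_{t=1}^{N_0}T(X_t),\qquad W^+=W+T(X_0),\qquad \|v\|=\mathrm{TV}(W+v,W).$$
Then $\|{-v}\|=\|v\|$ and $\|v+v'\|\le\|v\|+\|v'\|$.

**Step 1: typical records are hidden.** Let $F_t$ be the set of resampled coordinates of record $t$. Regard $Z_t=(F_t,X_t)$ as a word of length $d$ over four letters, where letter $i$ records whether $i\in F_t$ and the value of $X_{t,i}$.

Let $V$ list the marginal tables of $Z_0,\dots,Z_{N_0}$ on all sets in $\mathcal N$. It has at most $4^rm$ cells, each in $\{0,\dots,N_0+1\}$. The $Z_t$ are independent and play symmetric roles, so
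$$(N_0+1)\,I(Z_0;V)\le I(Z_0,\dots,Z_{N_0};V)\le4^rm\log(N_0+2).$$
Let $\varphi(z)$ be the total variation distance between the law of $V$ given $Z_0=z$ and the law of $V$. Pinsker's and Jensen's inequalities give
$$\mathbb E\,\varphi(Z_0)\le\zeta:=\sqrt{\frac{4^rm\log(N_0+2)}{2(N_0+1)}}.$$

**Step 2: the resampled coordinates may be arbitrary.** Fix a set $B$. In every word $Z_t$, flip the values of the coordinates in $B\cap F_t$. This preserves the joint law of the words and acts on $V$ by a fixed permutation of its cells. Hence $\varphi(F,x)$ does not depend on $x_F$.

For $Y\sim Q$ and an independent resampling set $F$, it follows that $\mathbb E\,\varphi(F,Y)\le\zeta$. Since $W^+$ is a function of $V$,
$$\mathrm{TV}\big(W+T(y),\,W^+\big)\le\varphi(F,Y)\quad\text{for every $y$ agreeing with $Y$ outside $F$.}\tag{1}$$

**Step 3: every record is hidden.** Fix $x\in\{\pm1\}^d$. Draw $Y\sim Q$ conditioned on $Y_H=x_H$, an event of probability at least $\tau$. Independently, assign each coordinate outside $H$ to one of $L$ blocks uniformly at random.

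For $A\subseteq\{1,\dots,L\}$, let $x^A$ equal $x$ on the blocks in $A$ and $Y$ elsewhere. Each coordinate of $T(x^A)$ is a polynomial of degree at most $r$ in the indicator vector of $A$. Möbius inversion therefore gives
$$T(x)-T(Y)=\sum_{1\le|A|\le r}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\big(T(x^{A'})-T(Y)\big).\tag{2}$$

For each $A$ in this sum, fix a superset of size exactly $r$, and let $F_A$ be the union of the blocks in that superset. Then $F_A$ has the law of a resampling set and is independent of $Y$. Accounting for the conditioning, $\mathbb E\,\varphi(F_A,Y)\le\zeta/\tau$.

Both $x^{A'}$ and $Y$ agree with $Y$ outside $F_A$. By (1),
$$\|T(x^{A'})-T(Y)\|\le2\varphi(F_A,Y).$$
There are at most $2^r(L+1)^r$ terms in (2). Apply the triangle inequality, use (1) once more with $y=Y$, and take expectations:
$$\mathrm{TV}\big(W+T(x),\,W^+\big)\le\big(2^{r+1}(L+1)^r+1\big)\,\zeta/\tau .$$
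For a suitable $N_0=O_{r,\tau}(m\log(m+1))$, the right side is at most $1/4$. Hence $\|T(x)-T(x')\|\le1/2$ for all $x$ and $x'$.

**Step 4: amplification.** Fix $v=T(x)-T(x')$. Let $p$ be the mass function of $W$, and put $q(w)=\min\{p(w),p(w+v)\}$. Then
$$\sum_wq(w)\ge\tfrac12,\qquad p(w)\ge\tfrac12q(w)+\tfrac12q(w-v).$$
So $W$ is a mixture in which one component, of weight at least $1/2$, has the form $W'+vB$ with $B$ a fair bit independent of $W'$.

Split $R$ into $J=\lfloor N/N_0\rfloor$ groups of size $N_0$ and a remainder. Condition on the mixture component of each group. Except with probability $e^{-J/8}$, some number $J'\ge J/4$ of groups use the component just described. In that case $T(R)$ equals $v\cdot\mathrm{Bin}(J',1/2)$ plus an independent vector.

The binomial mechanism (Dwork, Kenthapadi et al. 2006) guarantees that $\mathrm{Bin}(J',1/2)$ and $1+\mathrm{Bin}(J',1/2)$ are $(\epsilon,\delta/2)$-close once $J'$ exceeds an absolute constant times $\log(1/\delta)/\epsilon^2$. Our bound on $N$ ensures this, and also $e^{-J/8}\le\delta/2$. Therefore $T(R)$ and $T(R)+v$ are $(\epsilon,\delta)$-close. ∎

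### A.2 Proof of Lemma 1

Let $H$ be the set of exceptional variables in Assumption 2. By Assumption 1, each value of $X_H$ has probability at least $\kappa^h$. It suffices to represent the conditional law given each such value. Call that law $p$, and write $\log p=\sum_Sf_S\chi_S$. Only sets of size at most $k+1$ occur.

Fix $j\notin H$. The log conditional probability of variable $j$ has at most $2^k$ Fourier coefficients involving $j$, each of absolute value at most $1/(2\kappa)$. That of a child $i$ has at most $2^k$ such coefficients, each at most $\mathrm{Inf}_j(\theta_i)/(2\kappa)$. Fixing $x_H$ only merges coefficients. Hence
$$\sum_{S\ni j}|f_S|\le w:=2^k(1+\Delta)/(2\kappa).$$

Put $\Lambda=\exp(2\cdot3^kw)$ and $\omega=1/(2\Lambda)$. Let $\sigma_j$ be the operator that flips coordinate $j$. For a set $A$ of coordinates outside $H$, define
$$g_A(x)=\prod_{i\in A}(1-\omega\sigma_i)\,p(x)=\sum_{F\subseteq A}(-\omega)^{|F|}p(x\oplus F).$$
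We prove by induction on $|A|$ that $g_A>0$, and that $\sigma_jg_A\le\Lambda g_A$ for all $j\notin A\cup H$.

The hypothesis for proper subsets gives $g_A\ge g_{A\setminus\{i\}}/2$ for $i\in A$. Iterating, $g_A\ge2^{-|B|}g_{A\setminus B}$ for $B\subseteq A$, and in particular $g_A>0$. The hypothesis also gives $g_{A\setminus B}(x\oplus B)\le\Lambda^{|B|}g_{A\setminus B}(x)$.

Now fix $x$ and $j\notin A\cup H$. For $F\subseteq A$ with indicator vector $z$,
$$\frac{p(x\oplus F\oplus\{j\})}{p(x\oplus F)}=\exp\Big(-2\sum_{S\ni j}f_S\chi_S(x)\prod_{i\in S\cap A}(1-2z_i)\Big)=\sum_{B\subseteq A}a_B\prod_{i\in B}z_i .$$
The $\ell_1$ norm of the coefficients of a multilinear polynomial is submultiplicative, because reducing by $z_i^2=z_i$ cannot increase it. The exponent has norm at most $2\cdot3^kw$, so $\sum_B|a_B|\le\Lambda$. Consequently
$$\sigma_jg_A(x)=\sum_Ba_B(-\omega)^{|B|}g_{A\setminus B}(x\oplus B)\le\sum_B|a_B|(2\omega\Lambda)^{|B|}g_A(x)\le\Lambda g_A(x).$$
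This completes the induction.

Take $A$ to be all coordinates outside $H$. Then $q=g_A/(1-\omega)^{|A|}$ is a probability distribution. Since $\sigma_i^2=1$,
$$p=\prod_{i\in A}\frac{1+\omega\sigma_i}{1+\omega}\,q .$$
This is independent resampling with probability $2\omega/(1+\omega)$. Let $\tau$ be the smaller of that number and $\kappa^h$. ∎

### A.3 Proof of Lemma 2

Write $n_1=\lfloor n/2\rfloor$. For variable $i$, a hypothesis is a pair $(A,q)$. Here $A\in\mathcal C_i$, and $q$ maps $\{\pm1\}^A$ into a grid on $[\kappa,1-\kappa]$ with spacing at most $1/n$. There are at most $K(n+2)^{2^k}$ hypotheses. The score of a hypothesis is
$$\max_{B\in\mathcal C_i,\ z}\ \Big|\frac1{n_1}\sum_{t=1}^{n_1}\mathbf 1\{x_{t,A\cup B}=z\}\big(\mathbf 1\{x_{t,i}=1\}-q(x_{t,A})\big)\Big| .$$
Changing one record changes the score by at most $2/n_1$.

Select one hypothesis for each $i$ by the exponential mechanism (McSherry and Talwar 2007), with parameter $\epsilon_0=\epsilon/(8\sqrt{d\log(2/\delta)})$. Each selection is $\epsilon_0$-private. With probability $1-\rho$, its score exceeds the minimum by at most $4\log(\#\text{hypotheses}/\rho)/(n_1\epsilon_0)$. By advanced composition (Dwork, Rothblum and Vadhan 2010), the $d$ selections are together $(\epsilon/2,\delta/2)$-private.

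Apply Hoeffding's inequality to all cells of the tables on $A\cup B\cup\{i\}$, and take a union bound. With probability at least $1-\gamma/2$, every score is within $C\xi$ of its population value, and every selection has score within $C\xi$ of the minimum. Assume this event.

The rounded true conditional has population score at most $1/n$. So the selected $(A,q)$ has population score at most $C\xi$. Take $B=\pi_i$. Each cell on $A\cup\pi_i$ has probability at least $\kappa^{2k}$, and therefore
$$\max_x|q(x_A)-\theta_i(x)|\le\xi_1$$
for a known value $\xi_1=C\xi$.

Next prune weak parents. Obtain $\hat\theta_i$ from $q$ by fixing to $+1$ every coordinate $j$ with $\mathrm{Inf}_j(q)\le4\xi_1$. Then $\max_x|\hat\theta_i-\theta_i|\le(4k+1)\xi_1$. A retained parent $j$ has $\mathrm{Inf}_j(\theta_i)\ge2\xi_1$, so
$$\mathrm{Inf}_j(\hat\theta_i)\le\mathrm{Inf}_j(\theta_i)+2\xi_1\le2\,\mathrm{Inf}_j(\theta_i).$$
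On our event, the network $\hat P$ defined by the $\hat\theta_i$ thus satisfies Assumption 2 with $2\Delta$. Whenever it fails to do so, the algorithm outputs the uniform distribution instead.

Finally, summing out the variables from last to first gives
$$1+\chi^2(\hat P\|P)\le\prod_i\Big(1+\max_x\frac{(\hat\theta_i-\theta_i)^2}{\theta_i(1-\theta_i)}\Big)\le e^{Cd\xi^2}.$$
For fixed $k$, all hypotheses and scores can be enumerated in polynomial time. ∎

## B Proof of Theorem 3

Put $\lambda=(n-n')/n+d^{-1/2}$. We may assume that $\lambda$ is below a small absolute constant, since otherwise the inequality holds already. In this appendix $C$ is absolute.

### B.1 A Prior on Weak Edges

Let $\beta=1/(3\sqrt n)$. Index the $m_0=K_0|I|$ candidates by $a=(i,S)$, with $i\in I$ and $S\in\mathcal C_i'$. Put $\phi_a(x)=x_i\chi_S(x)$. Since $i$ is the largest element of $S\cup\{i\}$, these are distinct characters. They are coordinates of $T$ and are orthonormal under the uniform distribution.

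Independently for each $i\in I$, draw $S_i\in\mathcal C_i'$ and a sign $s_i$ uniformly. Call the whole draw $\vartheta$, and define
$$P_\vartheta(x_i\mid x_1,\dots,x_{i-1})=\frac{\exp(\beta s_i\phi_{i,S_i}(x))}{2\cosh\beta}.$$
Variables outside $I$ are uniform given their predecessors.

Each edge has influence $\tanh\beta\le1/(3\sqrt d)$. By richness and a Chernoff bound, no variable has more than $3\sqrt d$ children, except with probability at most $d(e^2/27)^{\sqrt d}$. So for $d\ge d_0$ we have $P_\vartheta\in\mathcal P$ with probability at least $0.99$.

Draw $D=(X_1,\dots,X_n)\sim P_\vartheta^n$ and put $Y_a=\beta\sum_t\phi_a(X_t)$. Let $Y^\circ$ be the same sum over the first $n'$ records. Let $Y'_a$ be $\beta$ times the corresponding coordinate of $\mathcal M(D)$.

For every $\vartheta$ we have $|\mathbb E\phi_a(X_t)|\le\beta$. Hoeffding's lemma and the bound $\mathrm{Var}\,Y_a\le1/9$ then give
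$$\mathbb E\cosh Y_a\le2,\qquad \mathbb E\cosh Y_a^\circ\le2,\qquad \mathbb E|Y_a|\le1.\tag{3}$$

For a vector $y$, define
$$Z_i(y)=\frac1{K_0}\sum_{S\in\mathcal C_i'}\cosh y_{i,S},\qquad p_i^y(S,s)=\frac{e^{sy_{i,S}}}{2K_0Z_i(y)}.$$
The posterior of $\vartheta$ given $D$ is $\prod_ip_i^Y$. Its log density with respect to the prior is $\ell(Y)$, where
$$\ell(y)=\sum_{i\in I}\ell_i(y),\qquad \ell_i(y)=s_iy_{i,S_i}-\log Z_i(y).$$

### B.2 Concentration of the Log Posterior

**Lemma B.1.** *For each fixed $\vartheta$, both $\ell(Y)$ and $\ell(Y^\circ)$ have variance at most $4d$. Their means differ by at most $d(n-n')/n$.*

*Proof.* Let $Y^{-t}$ omit record $t$. Since $e^{\pm\beta}=\cosh\beta\,(1\pm\tanh\beta)$,
$$\ell_i(Y)-\ell_i(Y^{-t})=\beta s_i\phi_{i,S_i}(X_t)-\log\cosh\beta-\log(1+X_{t,i}\,b\tanh\beta).$$
Here $b$ is the mean of $s\chi_S(X_t)$ under $p_i^{Y^{-t}}$, so $|b|\le1$.

Condition on the first $i-1$ columns of $D$ and on the other entries of column $i$. Then $b$ is fixed, and $X_{t,i}$ has mean $\pm\tanh\beta$. Using $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, we obtain
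$$\big|\,\mathbb E\big[\ell_i(Y)-\ell_i(Y^{-t})\mid\text{first }i-1\text{ columns}\big]\,\big|\le4\beta^2.\tag{4}$$
The same bound holds for any number of records. Adding the last $n-n'$ records one at a time proves the claim about the means.

Let $c_i$ be the conditional mean of $\ell_i(Y)$ given the first $i-1$ columns. We use the following standard fact. A function of independent inputs that changes by at most $b_t$ when input $t$ changes has variance at most $\frac14\sum_tb_t^2$.

Given the earlier columns, the entries of column $i$ are independent, and flipping one changes $\ell_i$ by at most $4\beta$. So the martingale $\sum_i(\ell_i-c_i)$ has variance at most $4n\beta^2d\le d$.

The conditional mean of $\ell_i(Y^{-t})$ does not depend on record $t$. By (4), changing that record changes $\sum_ic_i$ by at most $8\beta^2d\le d/n$. The records are independent, so this sum has variance at most $d^2/(4n)\le d$.

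Hence $\mathrm{Var}\,\ell(Y)\le4d$. The proof for $Y^\circ$ is identical. ∎

### B.3 Stealth Forces Accuracy

**Lemma B.2.** *There is $u_0\le C\sqrt\lambda$ such that the expected number of indices $a$ with $|Y'_a-Y_a|\le u_0$ is at least $m_0/4$.*

*Proof.* Fix $\vartheta$. By Lemma B.1, (3), and the inequalities of Chebyshev and Markov, with probability at least $0.98$,
$$|\ell(Y)-\mathbb E\ell(Y)|\le20\sqrt d\qquad\text{and}\qquad\sum_iZ_i(Y)\le200|I|.$$
The same statement holds for $Y^\circ$. If $P_\vartheta\in\mathcal P$, the hypothesis on $\mathcal M$ transfers the statement about $Y^\circ$ to $Y'$, with probability at least $0.48$.

Averaging over $\vartheta$, with probability at least $0.45$ we have
$$\ell(Y')-\ell(Y)\ge-40\lambda d,\qquad\sum_iZ_i(Y)\le200|I|,\qquad\sum_iZ_i(Y')\le200|I|.\tag{5}$$

Let $H_i^2=1-\sum_{S,s}\sqrt{p_i^Y(S,s)\,p_i^{Y'}(S,s)}$ be the squared Hellinger distance between the two posteriors at variable $i$. Given $(D,Y')$, the law of $\vartheta$ is still $\prod_ip_i^Y$. Therefore
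$$\mathbb E\big[e^{(\ell(Y')-\ell(Y))/2}\mid D,Y'\big]=\prod_i(1-H_i^2)\le e^{-\sum_iH_i^2}.$$
By Markov's inequality, the probability that (5) holds while $\sum_iH_i^2>20\lambda d+5$ is at most $e^{-5}$. So with probability at least $0.44$, (5) holds and $\sum_iH_i^2\le25\lambda d$. Assume this event.

For $a=(i,S)$, consider the two vectors in the plane
$$v=\Big(\sqrt{p_i^Y(S,s)}\Big)_{s=\pm1},\qquad v'=\Big(\sqrt{p_i^{Y'}(S,s)}\Big)_{s=\pm1}.$$
The distance from $v$ to $v'$ is at least the distance from $v$ to the line spanned by $v'$. Thus
$$|v-v'|^2\ge\frac{\det(v,v')^2}{|v'|^2}=\frac{\sinh^2((Y'_a-Y_a)/2)}{K_0Z_i(Y)\cosh Y'_a}.$$
Summing over $a$,
$$\sum_{a=(i,S)}\frac{(Y'_a-Y_a)^2}{8K_0Z_i(Y)\cosh Y'_a}\le\sum_iH_i^2\le25\lambda d .$$

By (5), at most $m_0/10$ indices have $Z_i(Y)>2000$, and at most $m_0/10$ have $\cosh Y'_a>2000$. Over the remaining indices, $\sum_a(Y'_a-Y_a)^2\le C\lambda m_0$. So for a suitable $u_0=C\sqrt\lambda$, at most $m_0/10$ of them have $|Y'_a-Y_a|>u_0$.

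At least $0.7m_0$ indices are therefore accurate on our event, and $0.44\cdot0.7>1/4$. ∎

### B.4 Accuracy Exposes Records

Put $u=u_0+\beta$. Since $n\ge d$, we have $u\le C\sqrt\lambda$, and we may assume $u\le1/144$. Let $\psi$ clip real numbers to $[-u,u]$. The tracing statistic for record $t$ is
$$A_t=\sum_a\psi\big(Y'_a-Y_a^{-t}\big)\,\phi_a(X_t).$$

**Lower bound.** Write $e_a=Y'_a-Y_a$. For $\phi=\pm1$,
$$\psi(e_a+\beta\phi)\,\phi=\frac{\psi(e_a+\beta)-\psi(e_a-\beta)}2+\frac{\psi(e_a+\beta)+\psi(e_a-\beta)}2\,\phi .$$
The first term is non-negative, and it equals $\beta$ when $|e_a|\le u_0$. The coefficient of $\phi$ does not depend on $t$ and has absolute value at most $u$.

Sum over $t$ and $a$, using $\sum_t\phi_a(X_t)=Y_a/\beta$ and $n\beta=1/(9\beta)$. By (3) and Lemma B.2,
$$\sum_t\mathbb EA_t\ge\frac{m_0}\beta\Big(\frac1{36}-u\Big).\tag{6}$$

**Upper bound.** Run $\mathcal M$ with $X_t$ replaced by an independent draw from $P_\vartheta$. Let $\tilde A_t$ be the resulting statistic, still evaluated at the original $X_t$.

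Both statistics are bounded in absolute value by $um_0$. Fix $\vartheta$ and both datasets, apply privacy to the positive and negative parts, and then average. This gives
$$\mathbb EA_t\le\mathbb E\tilde A_t+(e^\epsilon-1)\,\mathbb E|\tilde A_t|+2\delta um_0 .$$

Given $\vartheta$, the coefficients of the $\phi_a(X_t)$ in $\tilde A_t$ are independent of $X_t$. Hence $\mathbb E\tilde A_t\le um_0\beta$.

The density of $P_\vartheta$ with respect to the uniform distribution has second moment $(1+\tanh^2\beta)^{|I|}\le e^{1/9}$. By Cauchy–Schwarz and the orthonormality of the $\phi_a$, we get $\mathbb E|\tilde A_t|\le e^{1/18}u\sqrt{m_0}$.

Since $\epsilon\le1$ and $n\delta\le\sqrt n=1/(3\beta)$,
$$\sum_t\mathbb EA_t\le\frac{um_0}\beta+2\epsilon nu\sqrt{m_0}.\tag{7}$$

**Conclusion.** Comparing (6) and (7) gives $m_0/(72\beta)\le2\epsilon nu\sqrt{m_0}$. Hence
$$n\ge\frac{m_0}{(48\epsilon u)^2}\ge\frac{K_0d}{C\epsilon^2\lambda}.$$
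As $n\lambda=n-n'+n/\sqrt d$, this is the claimed inequality. When $n'=n$ and $d_0>c^{-2}$, the minimum in that inequality cannot equal $n$, so $n\ge cK_0d^{3/2}/\epsilon^2$. ∎
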